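# Online Generalized Eigenvalue Decomposition: Symmetry and a Sharp Step Size Threshold for Primal-Dual Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-$r$ generalized eigenvalue decomposition (GEV) has a Lagrangian min-max form whose gradients need no matrix inversion. We determine when gradient descent-ascent solves it, in terms of the ratio $\tau$ of the dual step size to the primal one. Rotating an optimal solution also rotates its multiplier. The largest squared ratio of the two speeds is a threshold $\tau^*$, equal to $(\lambda_1-\lambda_r)^2$ for principal component analysis. If $\tau<\tau^*$, almost no trajectory converges to the optimal set, however large a quadratic penalty is added. If $\tau>\tau^*$ and the penalty is large enough, almost every trajectory started near the constraint set converges exponentially to a global optimum. This happens although, for $\lambda_1>\lambda_r$, no penalty makes the optimum a saddle point. The same threshold governs the online algorithm, and the two matrices need not commute. We prove the threshold for general equality constrained strict saddle problems with a compact symmetry group.

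## 1 Introduction

Let $A,B\in\mathbb R^{d\times d}$ be symmetric with $B\succ0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $B^{-1}A$, with $\lambda_r>\lambda_{r+1}$. The GEV problem asks for

$$X^*\in\operatorname{argmin}_{X\in\mathbb R^{d\times r}}\ -\operatorname{tr}(X^\top AX)\quad\text{subject to}\quad X^\top BX=I_r. \tag{1}$$

Principal component analysis (PCA), canonical correlation analysis and discriminant analysis are special cases. In the online setting one sees only unbiased samples of $A$ and $B$, and can neither invert $B$ nor project onto the constraint. Li et al. [14] therefore proposed to work with the Lagrangian of (1), which is the case $\rho=0$ of

$$\mathcal L_\rho(X,Y)=-\operatorname{tr}(X^\top AX)+\langle Y,X^\top BX-I_r\rangle+\tfrac\rho2\|X^\top BX-I_r\|_{\rm F}^2,\qquad Y=Y^\top. \tag{2}$$

They classified its stationary points and described the global optima as convex-concave saddle points. Their extended paper [5] asks how such equilibria can be found in general.

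Their algorithm, however, does not ascend in $Y$. It substitutes $Y=X^\top AX$, and its analysis needs $r=1$ and $AB=BA$. Later inverse-free methods also avoid dual ascent, using an auxiliary least squares iteration [4], a rescaled gradient [13], closed-form multipliers [9] or a landing field [19]. This leaves a basic question: does descent-ascent solve the min-max problem? With primal step $\eta$ and dual step $\tau\eta$, its small step limit is the Arrow-Hurwicz flow

$$\dot X=-\nabla_X\mathcal L_\rho(X,Y),\qquad \dot Y=\tau\,\nabla_Y\mathcal L_\rho(X,Y). \tag{3}$$

Classical theory suggests that $\tau$ is immaterial. Near an isolated nondegenerate minimizer, a large penalty creates a saddle point [18], and (3) converges locally for every $\tau>0$ [2, 3, 17]. There are also global results for linear constraints [10], and results on timescale separation when the Hessian in $Y$ is invertible [7]. None of these covers (1), whose minimizers form an orbit of the orthogonal group. Local theory for Burer-Monteiro factorizations allows such orbits [6], but there the rotations leave the multipliers fixed. In (1) they move the multiplier.

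Our first goal is to identify the effect of this motion. Put $Y^*=X^{*\top}AX^*$ and $\delta=\lambda_1-\lambda_r$. The effect is measured by

$$\tau^*=\max_{\xi=-\xi^\top\ne0}\frac{\|\xi Y^*-Y^*\xi\|_{\rm F}^2}{\|X^*\xi\|_{\rm F}^2}\ \in\ \big[\lambda_{\min}(B)\,\delta^2,\ \lambda_{\max}(B)\,\delta^2\big], \tag{4}$$

with $\tau^*=0$ when $r=1$. We show that symmetry subtracts from $\tau$ a positive semidefinite matrix of norm $\tau^*$. Below $\tau^*$ the optimum is unstable, and no penalty, momentum or optimism repairs it.

Our second goal is to prove that the threshold is sharp for global convergence, both for (3) and for its online version. In particular, the common practice of updating multipliers on a slower timescale fails on GEV whenever $\lambda_1>\lambda_r$.

The closest earlier result we know is by Pehlevan et al. [16]. For a different min-max form of PCA, strongly concave in the dual variable, they found a local stability bound by direct calculation. It can be rewritten as a ratio like (4). Global convergence of that system is proved in [15] for one step size ratio. A similar mechanism produces rotating phases in nonreciprocal physical systems [8]. We know of no earlier threshold of this kind for Lagrange multiplier methods.

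## 2 Characterization of Stable and Unstable Optima

We treat a general problem $\min f(x)$ subject to $c(x)=0$, with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Write

$$\mathcal L_\rho(x,y)=f(x)+y^\top c(x)+\tfrac\rho2\|c(x)\|^2,\qquad J=Dc,\qquad G=JJ^\top .$$

The flow (3) is then $\dot x=-\nabla_x\mathcal L_\rho$, $\dot y=\tau c(x)$.

**Assumption 1.** *(a) A compact Lie group $\mathcal G$ acts orthogonally on $\mathbb R^n$ and $\mathbb R^m$, with $f(\Psi x)=f(x)$ and $c(\Psi x)=\Psi c(x)$ for $\Psi\in\mathcal G$. (b) For some $\varepsilon_0>0$, the tube $\mathcal T=\{\|c\|\le\varepsilon_0\}$ is compact, $J$ is surjective on $\mathcal T$, and $\mathcal G$ acts freely on $\mathcal T$. (c) The global minimizers form one orbit $\mathcal S=\mathcal Gx^*$.*

For GEV, $\mathcal G=O(r)$ acts by $(X,Y)\mapsto(X\Psi^\top,\Psi Y\Psi^\top)$. We may take $\varepsilon_0=1/2$, since then $X$ has full rank on $\mathcal T$ and $J^\top Y=2BXY$ is injective.

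### 2.1 Invariant Group and Critical Ratio

On $\mathcal T$, let $\ell(x)=-G^{-1}J\nabla f$ be the least squares multiplier. It satisfies $\ell(\Psi x)=\Psi\ell(x)$. Put $y^*=\ell(x^*)$, and let $\mathcal O$ be the orbit of $(x^*,y^*)$. For $\xi$ in the Lie algebra of $\mathcal G$, define $U\xi=\xi x$ and $V\xi=\xi\ell(x)$. The map $U$ is injective because the action is free. Set

$$\Pi(x)=I-U(U^\top U)^{-1}U^\top,\qquad \Gamma(x)=V(U^\top U)^{-1}V^\top .$$

Thus $\Pi$ projects onto the directions orthogonal to the orbit of $x$.

**Definition 1.** *The **critical ratio** is*

$$\tau^*=\lambda_{\max}(\Gamma(x^*))=\max_{\xi\neq0}\frac{\|\xi y^*\|^2}{\|\xi x^*\|^2},$$

*with $\tau^*=0$ if $\mathcal G$ is finite. It does not depend on the choice of $x^*\in\mathcal S$.*

For GEV this is (4). The bounds there hold because $\|B^{1/2}X^*\xi\|_{\rm F}=\|\xi\|_{\rm F}$, and the map $\xi\mapsto\xi Y^*-Y^*\xi$ has norm $\delta$. Likewise, for any rotation invariant objective on $\{X^\top X=I_r\}$, the critical ratio is the squared width of the spectrum of the multiplier.

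In the rest of this section all matrices are evaluated at $(x^*,y^*)$. We write $H_\rho=\nabla_x^2\mathcal L_\rho=H_0+\rho J^\top J$. Differentiating the identities $c=0$ and $\nabla_x\mathcal L_\rho=0$ along $\mathcal O$ gives

$$JU=0,\qquad H_\rho U=-J^\top V. \tag{5}$$

**Theorem 2 (No Saddle Point).** *Suppose Assumption 1 holds and $\tau^*>0$. Then $H_\rho$ has a negative eigenvalue for every $\rho\ge0$. For GEV, more is true. For every $\rho>0$ and every $Y$, each $X$ with $\nabla_X\mathcal L_\rho(X,Y)=0$ and $\nabla^2_X\mathcal L_\rho(X,Y)\succeq0$ satisfies*

$$\|X^\top BX-I_r\|_2\ge\min\{1,\ \delta/(2\rho)\}.$$

Duality gaps for the plain Lagrangian of an orthogonality constraint are known [1]. Theorem 2 shows that augmentation does not produce a saddle point either. The method of multipliers, with bounded penalties and exactly solved subproblems, stays bounded away from feasibility. The theorem also corrects the statement in [5] that $H_0\succeq0$ at the optimum, which requires $\lambda_1=\lambda_r$.

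### 2.2 Slow Dual vs. Fast Dual

Negative curvature does not by itself make descent-ascent unstable. The next lemma removes the directions along the orbit.

**Lemma 3.** *For $\alpha,\beta\in\mathbb C$, the system*

$$u=-\alpha(H_\rho u+J^\top v),\qquad v=\beta Ju$$

*has a nonzero solution if and only if the following matrix is singular:*

$$Q(\alpha,\beta)=I+\alpha\,\Pi H_\rho\Pi+\alpha J^\top(\beta I-\alpha\Gamma)J .$$

A nonzero eigenvalue $s$ of the linearized flow corresponds to $\alpha=1/s$ and $\beta=\tau/s$. We obtain the damped oscillator of Platt and Barr [17], with $\tau I$ replaced by $\tau I-\Gamma$:

$$s^2Q=s^2I+s\,\Pi H_\rho\Pi+J^\top(\tau I-\Gamma)J. \tag{6}$$

The penalty changes only the damping. The sign of the restoring force depends only on $\tau$.

The same argument applies to discrete methods of the form

$$\begin{aligned}x^{(k+1)}&=x^{(k)}+\mu_1(x^{(k)}-x^{(k-1)})-\textstyle\sum_{j\ge0}a_j\nabla_x\mathcal L_\rho(x^{(k-j)},y^{(k-j)}),\\ y^{(k+1)}&=y^{(k)}+\mu_2(y^{(k)}-y^{(k-1)})+\textstyle\sum_{j\ge0}b_j\,c(x^{(k+1-j)}),\end{aligned} \tag{7}$$

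with finite sums and $|\mu_1|,|\mu_2|<1$. These include simultaneous, alternating, heavy ball, Nesterov and optimistic updates, and PID control of the multiplier. Their effective step sizes are $\eta=\sum a_j/(1-\mu_1)$ and $\sigma=\sum b_j/(1-\mu_2)$.

**Theorem 4 (Local Threshold).** *Suppose Assumption 1 holds.*

*(a) If $0\le\tau<\tau^*$, the linearization of (3) at $(x^*,y^*)$ has a positive eigenvalue for every $\rho\ge0$.*

*(b) If $\eta>0$ and $\sigma/\eta<\tau^*$, the linearization of (7) has a geometrically growing solution for every $\rho\ge0$.*

*(c) Let $\tau>\tau^*$, and let $H_\rho$ be positive definite on the range of $\Pi$. Then every nonzero eigenvalue of the linearization of (3) has negative real part, and its generalized kernel is the tangent space of $\mathcal O$.*

Part (b) does not assume small steps. For PCA, the condition on $H_\rho$ in (c) holds for every $\rho>0$, while for $\rho=0$ there are undamped modes (Appendix A).

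## 3 Primal-Dual Algorithms without Matrix Inversion

The online version of (3) uses one sample of $A$ and two samples of $B$ per iteration:

$$\begin{aligned}C^{(k)}&=X^{(k)\top}B^{(k)}X^{(k)}-I_r,\\ X^{(k+1)}&=X^{(k)}-2\eta_k\big(\widetilde B^{(k)}X^{(k)}(Y^{(k)}+\rho C^{(k)})-A^{(k)}X^{(k)}\big),\\ Y^{(k+1)}&=Y^{(k)}+\sigma_kC^{(k)}.\end{aligned} \tag{8}$$

It keeps $O(dr)$ numbers between iterations and uses only matrix products. We first exhibit a failure below the threshold, and then give the convergence analysis.

### 3.1 An Exactly Solvable Example

Take $B=I_d$, $r=2$ and $0<\tau<\delta^2<4\rho^2$. Define

$$\chi=\sqrt{\frac{\delta^2-\tau}{4\rho^2-\tau}},\qquad h=\frac{\sqrt\tau}2,\qquad \bar\lambda=\frac{\lambda_1+\lambda_2}2 .$$

Since $\rho^2\chi^2+h^2(1-\chi^2)=\delta^2/4$, the top eigenspace has an orthonormal basis in which $A$ is the first matrix below. In this basis define $X_0$ and $Y_0$ by

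$$A=\begin{pmatrix}\bar\lambda+\rho\chi&h\sqrt{1-\chi^2}\\h\sqrt{1-\chi^2}&\bar\lambda-\rho\chi\end{pmatrix},\quad X_0=\begin{pmatrix}\sqrt{1+\chi}&0\\0&\sqrt{1-\chi}\end{pmatrix},\quad Y_0=\begin{pmatrix}\bar\lambda&h\\h&\bar\lambda\end{pmatrix}.$$

Let $\xi=\chi\sqrt\tau\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $C_0=\operatorname{diag}(\chi,-\chi)$. Multiplication gives

$$2\big(AX_0-X_0(Y_0+\rho C_0)\big)=X_0\xi,\qquad Y_0\xi-\xi Y_0=\tau C_0 .$$

Hence $X(t)=X_0e^{t\xi}$ and $Y(t)=e^{-t\xi}Y_0e^{t\xi}$ solve (3). The frame rotates forever, the multiplier lags behind it, and the constraint violation stays at $\chi$ in spectral norm. The violation vanishes exactly as $\tau$ rises to $\tau^*=\delta^2$.

### 3.2 Convergence Analysis

For global convergence we need the strict saddle geometry of the constrained problem.

**Assumption 2.** *The critical points of $f$ on $\{c=0\}$ form finitely many disjoint compact connected manifolds $\mathcal N$. At each $x\in\mathcal N$, the quadratic form $H(x)=\nabla_x^2\mathcal L_0(x,\ell(x))$, restricted to $\ker J$, has kernel $T_x\mathcal N$. This restriction has a negative direction unless $x\in\mathcal S$.*

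Every GEV problem (1) satisfies this assumption. Its critical points are the feasible $X$ whose span is a direct sum of subspaces of the eigenspaces of $B^{-1}A$. They form finitely many $O(r)$-bundles over products of Grassmannians. After a rotation, such an $X$ consists of vectors $v_{i_1},\dots,v_{i_r}$ from a $B$-orthonormal eigenbasis. A vector in $\ker J$ has the form $X\xi+\sum_{j,l}M_{jl}v_je_l^\top$, with $\xi$ skew and $j$ ranging over the unselected indices. The quadratic form equals

$$2\sum_{j,l}(\lambda_{i_l}-\lambda_j)M_{jl}^2 . \tag{9}$$

Its kernel consists of rotations and motions inside eigenspaces, as required. It has a negative direction unless the top $r$ eigenvalues are selected.

**Theorem 5 (Sharp Threshold).** *Suppose Assumptions 1 and 2 hold.*

*(a) Let $0\le\tau<\tau^*$ and $\rho\ge0$. The initial points from which the solution of (3) satisfies $\operatorname{dist}(x(t),\mathcal S)\to0$ form a Lebesgue null set.*

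*(b) There is $\varepsilon_1>0$ with the following property. For every $\tau_0>\tau^*$ there are $\rho_0$ and $K$ such that, for all $\rho\ge\rho_0$ and all $\tau\ge\tau_0$, the solution from almost every point of*

$$\Omega=\big\{(x,y):\ (\rho+\sqrt\tau)\|c(x)\|+\|y\|<\varepsilon_1\rho\big\}$$

*converges to a point of $\mathcal O$. The squared error is $O(e^{-\gamma t})$, where $\gamma=\min\{1,\tau/\rho\}/K$.*

*(c) For GEV, fix $\tau>\tau^*$ and draw the initial point from any density on the whole space. The probability of convergence to a point of $\mathcal O$ tends to one as $\rho\to\infty$.*

The open set $\Omega$ contains $(x,0)$ for every feasible $x$, so (b) needs no proximity to the optimum. One penalty works for all $\tau\ge\tau_0$.

**Theorem 6 (Online GEV).** *Let the triples $(A^{(k)},B^{(k)},\widetilde B^{(k)})$ be i.i.d. and symmetric, with means $(A,B,B)$ and finite second moments. Let $B^{(k)}$ be independent of $\widetilde B^{(k)}$. Let the initial point of (8) have a density and be independent of the samples.*

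*(a) Suppose the step sizes are deterministic, $\eta_k>0$, $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ and $\sigma_k/\eta_k\to\tau\in[0,\tau^*)$. Suppose each $I_d+2\eta_kA^{(k)}$ is almost surely invertible. Then, for every $\rho\ge0$, the iterates converge to the set $\mathcal O$ with probability zero.*

*(b) Let $\rho,\tau,\gamma$ be as in Theorem 5(b), and let the initial point lie in $\Omega$. Start at index $k_0$, with $\eta_k=a/k$, $\sigma_k=\tau\eta_k$ and $a\ge2/\gamma$. For every $\nu>0$ and all large $k_0$, there is an event $\mathcal E$ of probability at least $1-\nu$ on which the iterates converge to the set $\mathcal O$, and*

$$\mathbb E\Big[\big\|B^{1/2}(X^{(k)}X^{(k)\top}-X^*X^{*\top})B^{1/2}\big\|_{\rm F}^2\,\mathbf 1_{\mathcal E}\Big]=O(1/k).$$

The invertibility condition is automatic when $A^{(k)}\succeq0$. The case $\tau=0$ in (a) is the usual two-timescale scheme. We do not treat $\tau=\tau^*$. We also do not track the dependence of $\rho_0$, $K$ and $k_0$ on the instance, so Theorem 6 is not a sharp sample complexity bound.

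The proof of Theorem 5(b) has two parts. We first bring almost every trajectory close to $\mathcal S$, for any $\tau>0$. We then show that the multiplier catches up when $\tau>\tau^*$. Both parts use the variables

$$g=\nabla f+J^\top\ell,\qquad z=y-\ell(x),\qquad p=z+\rho c .$$

Since $Jg=0$, the flow on $\mathcal T$ satisfies

$$\dot x=-g-J^\top p,\qquad \dot c=-Gp,\qquad \dot z=\tau c-D\ell\,\dot x,\qquad \dot p=\dot z-\rho Gp. \tag{10}$$

Write $\mathcal R_\varepsilon(\mathcal N)=\{(x,y):\operatorname{dist}(x,\mathcal N)\le\varepsilon,\ \|p\|\le\varepsilon\}$. The following lemmas hold under Assumptions 1 and 2.

**Global Characterization:** A large penalty makes $x$ follow the constrained gradient flow approximately.

**Lemma 7.** *There is $\varepsilon_1>0$ such that the following holds. For every $\varepsilon>0$, all $\rho\ge\rho_1(\varepsilon)$ and all $\tau>0$, every trajectory from $\Omega$ eventually stays in $\mathcal R_\varepsilon(\mathcal N)$ for one critical manifold $\mathcal N$.*

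A nonoptimal critical manifold may have a critical ratio larger than $\tau$. Trajectories near it then need not converge, so results on the avoidance of unstable equilibria [12] do not suffice. We use a moving cone instead.

**Lemma 8.** *Let $\mathcal N\not\subseteq\mathcal S$. For all small $\varepsilon$, all large $\rho$ and all $\tau>0$, the points whose forward trajectory stays in $\mathcal R_\varepsilon(\mathcal N)$ form a null set.*

**Local Characterization:** In $\mathcal R_\varepsilon(\mathcal S)$ the primal variable is nearly optimal, but the multiplier error $z$ can still be of order one. Linearization is therefore not enough, and we construct a Lyapunov function on this whole region.

**Lemma 9.** *Fix $\tau_0>\tau^*$. For all small $\varepsilon$, all large $\rho$ and all $\tau\ge\tau_0$, there is a smooth function $W$ on $\mathcal R_\varepsilon(\mathcal S)$ with $\dot W\le-\gamma W$, where $\gamma=\min\{1,\tau/\rho\}/K$ and $K$ is independent of $\rho$ and $\tau$. For fixed $\rho$ and $\tau$, $W$ is bounded above and below by positive multiples of the squared distance to $\mathcal O$.*

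## A Proofs for Section 2

### A.1 Proof of Theorem 2

Choose $\xi$ with $V\xi\ne0$, and put $u=U\xi$. By (5), $u^\top H_\rho u=0$ while $H_\rho u=-J^\top V\xi\neq0$. This is impossible for a positive semidefinite matrix.

For GEV, put $S=X^\top BX$ and $\widetilde Y=Y+\rho(S-I_r)$. We may assume $\|S-I_r\|_2<1$, so $S\succ0$. Stationarity gives $AX=BX\widetilde Y$. Hence $S\widetilde Y$ is symmetric, and $S$ commutes with $\widetilde Y$. After rotating $(X,Y)$, both are diagonal. The columns of $X$ are then $\sqrt{s_i}\,v_i$, where $s_i=S_{ii}$ and the $v_i$ are $B$-orthonormal eigenvectors with eigenvalues $\widetilde Y_{ii}$.

Half of the Hessian form is

$$q(D)=\operatorname{tr}(D^\top BD\widetilde Y-D^\top AD)+\tfrac\rho2\|X^\top BD+D^\top BX\|_{\rm F}^2\ \ge0 .$$

If $v$ is a normalized eigenvector with eigenvalue $\lambda$ and $X^\top Bv=0$, then $q(ve_i^\top)=\widetilde Y_{ii}-\lambda$. So the top $r$ eigenvalues are selected, and we may order them so that $\widetilde Y_{ii}=\lambda_i$. Next,

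$$q(\alpha v_re_1^\top+\beta v_1e_r^\top)=\delta(\alpha^2-\beta^2)+\rho(\alpha\sqrt{s_r}+\beta\sqrt{s_1})^2 .$$

The determinant of this form is $\delta(\rho(s_1-s_r)-\delta)$. Since $\delta>0$, we get $s_1-s_r\ge\delta/\rho$, which proves the bound. ∎

### A.2 Proof of Lemma 3

Write $u=h+U\xi$ with $h=\Pi u$. By (5), $v=\beta Jh$ and $\Pi J^\top=J^\top$. Applying $U^\top$ and $\Pi$ to the first equation shows that it is equivalent to

$$U^\top U\xi=\alpha V^\top Jh,\qquad h=-\alpha\big(\Pi H_\rho h-J^\top V\xi+\beta J^\top Jh\big).$$

The first relation determines $\xi$ from $h$ and gives $V\xi=\alpha\Gamma Jh$. The second then reads $Qh=0$. Finally, $Q-I$ maps into the range of $\Pi$, so every vector in $\ker Q$ lies in that range. ∎

### A.3 Proof of Theorem 4

(a) At $s=0$, the right side of (6) has a negative eigenvalue, because $J$ is surjective. For large real $s$ it is positive definite. It is therefore singular at some $s>0$, and Lemma 3 applies.

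(b) For $\zeta>1$, the sequence $\zeta^k(u,v)$ solves the linearization of (7) exactly when $(u,v)$ solves the system in Lemma 3 with

$$\alpha=\frac{\sum_ja_j\zeta^{-j}}{(\zeta-1)(1-\mu_1/\zeta)},\qquad \beta=\frac{\sum_jb_j\zeta^{1-j}}{(\zeta-1)(1-\mu_2/\zeta)} .$$

The symmetric matrix $Q$ is continuous in $\zeta\in(1,\infty)$ and tends to $I$ as $\zeta\to\infty$. As $\zeta\downarrow1$, we have $(\zeta-1)^2Q\to\eta J^\top(\sigma I-\eta\Gamma)J$, which has a negative eigenvalue. So $Q$ is singular for some $\zeta>1$.

(c) Let $s\ne0$ be an eigenvalue, and take a nonzero $h\in\ker Q$. By (6),

$$s^2\|h\|^2+s\,\bar h^\top H_\rho h+\bar h^\top J^\top(\tau I-\Gamma)Jh=0 .$$

The first two coefficients are positive and the last is nonnegative. Hence $\operatorname{Re}s<0$.

A kernel vector satisfies $Ju=0$ and $H_\rho u+J^\top v=0$. After subtracting a tangent vector $(U\xi,V\xi)$, we may assume $u=\Pi u$. Then $u^\top H_\rho u=0$, so $u=0$ and $v=0$.

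A Jordan chain would give $-H_\rho u-J^\top v=U\xi$ and $\tau Ju=V\xi$ with $\xi\ne0$. Multiplying the first equation by $(U\xi)^\top$ and using (5) yields $\|U\xi\|^2=\|V\xi\|^2/\tau$. This contradicts $\tau>\tau^*$. ∎

For PCA, the range of $\Pi$ consists of the matrices $X^*S+\sum_{j>r,\,l}M_{jl}v_je_l^\top$ with $S$ symmetric. On these, the form $H_\rho$ equals (9) plus $4\rho\|S\|_{\rm F}^2$, which is positive definite for every $\rho>0$. For $\rho=0$, the matrix $\Pi H_0\Pi$ vanishes on $\{X^*S\}$, the range of $J^\top$. Then (6) has nonzero imaginary roots when $\tau>\tau^*$.

## B Proof of Theorem 5

Below, $K$ denotes positive constants that may change from line to line. In B.1–B.3 they depend only on the problem, and in B.3 also on $\tau_0$. All functions of $x$ in (10), as well as $G^{-1}$, $\Pi$ and $\Gamma$, have bounded derivatives on $\mathcal T$.

### B.1 Proof of Lemma 7

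**Step 1.** We show that, for small $\varepsilon_1$ and large $\rho$, trajectories from $\Omega$ are bounded, keep $x$ in $\mathcal T$, and satisfy

$$\limsup_{t\to\infty}\,(\|c\|+\|p\|)\le K\rho^{-1/2}. \tag{11}$$

We use throughout that $\|\dot x\|\le K(1+\|p\|)$.

*Case $\tau\le\rho^{3/2}$.* Substitute $\rho c=p+\ell-y$ into (10) and into $\dot y=\tau c$. For large $\rho$, the right derivatives satisfy

$$\tfrac{d}{dt}\|p\|\le-\tfrac\rho K\|p\|+\sqrt\rho\,(\|y\|+K),\qquad \tfrac d{dt}\|y\|\le\tfrac\tau\rho\,(\|p\|+K-\|y\|).$$

Let $R=2\varepsilon_1\rho$. For large $\rho$, the trajectory starts inside the box $\{\|p\|\le R,\ \|y\|\le2R\}$, and these inequalities point strictly inward on its faces. In the box, $\|c\|\le7\varepsilon_1<\varepsilon_0$, so $x$ cannot leave $\mathcal T$.

The upper limits $\bar p$ and $\bar y$ of the two norms obey $\bar p\le K\rho^{-1/2}(\bar y+K)$ and $\bar y\le\bar p+K$. Thus $\bar y\le K$ and $\bar p\le K\rho^{-1/2}$, which gives (11).

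*Case $\tau\ge\rho^{3/2}$.* Put

$$E_0=\tfrac12\big(p^\top Gp+\|z\|^2+\tau c^\top(I+G^{-1})c\big),\qquad \omega^2=\|p\|^2+\tau\|c\|^2 .$$

Up to constant factors, $E_0$ equals $\|p\|^2+(\rho^2+\tau)\|c\|^2$. In particular, $E_0\le K\sqrt\rho\,\omega^2$. For $\rho\ge1/\varepsilon_1$, we initially have $E_0<K_1\varepsilon_1^2\rho^2$, with $K_1$ independent of $\varepsilon_1$. While this bound holds, $\|c\|\le K\varepsilon_1<\varepsilon_0$ and $\|\dot x\|\le K\varepsilon_1\rho$. By (10),

$$\dot E_0=-\rho(\|Gp\|^2+\tau\|c\|^2)-(Gp+z)^\top D\ell\,\dot x+\tfrac12p^\top\dot Gp+\tfrac\tau2c^\top\big(\tfrac d{dt}G^{-1}\big)c .$$

Since $\|Gp+z\|\le K\rho^{1/4}\omega$, we obtain

$$\dot E_0\le-\rho\omega^2/K+K\rho^{1/4}\omega(1+\omega)+K\varepsilon_1\rho\,\omega^2 .$$

Take $\varepsilon_1$ small and then $\rho$ large. Young's inequality gives $\dot E_0\le-\sqrt\rho\,E_0/K+K/\sqrt\rho$. So the initial bound persists and $\limsup E_0\le K/\rho$, which gives (11).

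**Step 2.** The critical set is $\{x\in\mathcal T:g=0,\ c=0\}$. By compactness, for each $b>0$ there is $\kappa(b)>0$ such that $\|g\|+\|c\|\ge2\kappa(b)$ at points of $\mathcal T$ at distance at least $b$ from it. Also $\dot f\le-\|g\|^2+K\|p\|$. By (11), for $\rho$ large in terms of $b$ and at large times, such points satisfy

$$\|g\|\ge\kappa(b),\qquad \dot f\le-\|g\|^2/2,\qquad \|\dot x\|\le2\|g\|. \tag{12}$$

We may assume that the critical manifolds are more than $2\varepsilon$ apart. By (12), moving from distance $\varepsilon/2$ to distance $\varepsilon$ from one of them lowers $f$ by at least $\theta=\varepsilon\kappa(\varepsilon/2)/8$. The function $f$ is constant on each $\mathcal N$. Choose $b<\varepsilon/2$ so that $|f-f(\mathcal N)|<\theta/2$ within distance $b$ of each $\mathcal N$, and enlarge $\rho$ so that (12) holds for this $b$ too.

Since $f$ is bounded on $\mathcal T$, the trajectory visits these $b$-neighborhoods at arbitrarily large times. Suppose it passes from the $b$-neighborhood of $\mathcal N$ to the outside of its $\varepsilon$-neighborhood. Then the next $b$-neighborhood it enters has a strictly smaller critical value. This can happen only finitely often. Together with (11), this proves the lemma. ∎

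### B.2 Proof of Lemma 8

Fix a small $R>0$ and let $\varepsilon\le R^2$. Consider two trajectories $(x,y)$ and $(x',y')$ that stay in $\mathcal R_\varepsilon(\mathcal N)$. Put $\Delta=x'-x$ and $v=y'-y$, and suppose for now that $\|\Delta\|\le R$. Let $\bar J=\int_0^1J(x+s\Delta)\,ds$.

We have $\nabla_x\mathcal L_\rho(x,y)=\nabla_x\mathcal L_0(x,y+\rho c)$ and $c(x')-c(x)=\bar J\Delta$. Integrating along the segment between the two arguments of $\mathcal L_0$ gives

$$\dot\Delta=-\bar H\Delta-\bar J^\top(v+\rho\bar J\Delta),\qquad \dot v=\tau\bar J\Delta .$$

Here $\bar H$ is the average of $\nabla_x^2\mathcal L_0$ on that segment. Since $y+\rho c=\ell(x)+p$, we have $\|\bar H-H(x)\|\le KR$.

Let $P_0$ be the orthogonal projector onto $\ker\bar J$. When $x=x'\in\mathcal N$, the matrix $P_0H(x)P_0$ has constant rank and at least one negative eigenvalue, by Assumption 2. By compactness, its negative eigenvalues are at most $-3\mu$ for some $\mu>0$. For our pairs $(x,x')$ and small $R$, every eigenvalue is therefore either below $-2\mu$ or at least $-KR$.

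Let $P=P(x,x')$ be the spectral projector for the first group. It is smooth with derivative bounded by $K$, and $\bar JP=0$. Both primal speeds are at most $K\varepsilon$, so $\|\dot P\|\le KR$.

Put $a=P\Delta$, $b=\Delta-a$ and $q=\|a\|^2-\|b\|^2-\|v\|^2/\tau$. The terms containing $v$ cancel in the derivative:

$$\tfrac12\dot q=-a^\top\bar Ha+b^\top\bar Hb+\rho\|\bar Jb\|^2+\Delta^\top\dot P\Delta .$$

We have $P(P_0b)=0$ and $\|b-P_0b\|\le K\|\bar Jb\|$. Hence $b^\top H(x)b\ge-KR\|b\|^2-K\|b\|\|\bar Jb\|$. For small $R$ and large $\rho$, it follows that

$$\tfrac12\dot q\ge2\mu\|a\|^2-K(R+1/\rho)\|\Delta\|^2\ge\mu(\|a\|^2-\|b\|^2)\ge\mu q. \tag{13}$$

Let $x_0,x_0'$ be nearest points of $\mathcal N$ to $x,x'$. The vector $x_0'-x_0$ is within $KR^2$ of $T_{x_0}\mathcal N$, which $P(x_0,x_0)$ annihilates. Also $\|P-P(x_0,x_0)\|\le KR$. Thus $\|a\|\le KR^2$. For small $R$, the inequality $q>0$ therefore forces $\|\Delta\|\le\sqrt2\|a\|<R$.

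Suppose that initially $\|\Delta\|<R$ and $q>0$. Then $q$ stays positive by (13), and $\|\Delta\|$ never reaches $R$. So $q$ grows exponentially forever, contradicting $q\le R^2$.

Let $\mathcal Z$ be the closed set in the lemma. We have shown that $q\le0$ for any two nearby points of $\mathcal Z$. Given $(x,y)\in\mathcal Z$, choose a unit vector $u$ in the range of $P(x,x)$. By continuity of $P$, in a small ball around $(x,y)$ each line parallel to $(u,0)$ meets $\mathcal Z$ at most once. By Fubini's theorem, $\mathcal Z$ is null. ∎

### B.3 Proof of Lemma 9

Invariance gives $\nabla f^\top\xi x=0$ and $J\xi x=\xi c$ at every point. Since $\xi$ acts by skew matrices,

$$g^\top U\xi=\ell^\top\xi c=-c^\top V\xi .$$

Put $w=\Pi g$ and $\xi_c=(U^\top U)^{-1}V^\top c$. Then $g=w-U\xi_c$. The maps $\ell$ and $w$ commute with the group action, so $D\ell\,U=V$ and $Dw\,U\xi=\xi w$. Thus (10) gives the exact equations

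$$\dot z=Tc+e,\qquad \dot w=\xi_cw-Dw\,(w+J^\top p), \tag{14}$$

where $T=\tau I-\Gamma(x)$ and $e=D\ell\,(w+J^\top p)$. Note that $\|e\|\le K(\|w\|+\|p\|)$.

In $\mathcal R_\varepsilon(\mathcal S)$ we have $\|c\|+\|\dot x\|\le K\varepsilon$. For small $\varepsilon$, continuity of $\Gamma$ gives

$$\kappa\tau I\preceq T\preceq\tau I,\qquad \kappa=\tfrac12(1-\tau^*/\tau_0)>0 .$$

This is the only use of the threshold in the proof of Theorem 5(b).

On $\mathcal S$ we have $Dw=\Pi(H+J^\top D\ell)$. By Assumption 2 and minimality, $u^\top Dw\,u=u^\top Hu>0$ for nonzero $u\in\ker J\cap\ker U^\top$. Compactness then gives $\mu>0$ such that, near $\mathcal S$ and for all $u$,

$$u^\top Dw\,u\ge\mu\|u\|^2-K(\|Ju\|^2+\|U^\top u\|^2). \tag{15}$$

We apply this to $u=w$, for which $U^\top w=0$ and $Jw=\xi_cc=O(\|c\|^2)$. Since $w^\top\xi_cw=0$, we get

$$w^\top\dot w\le-\mu\|w\|^2+K\|w\|\|p\|+K\|c\|^4 .$$

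Define

$$E_1=\tfrac12\big(\|w\|^2+p^\top Gp+c^\top Tc\big),\qquad E_2=\tfrac1{2\rho}\big(\|z\|^2+\tau c^\top G^{-1}c\big).$$

By (10) and (14), $p^\top G\dot p+c^\top T\dot c=p^\top Ge-\rho\|Gp\|^2$. Moreover, $\|\dot G\|+\|\dot T\|\le K\varepsilon$. For large $\rho$, Young's inequality yields

$$\dot E_1\le-\tfrac\mu2(\|w\|^2+\|p\|^2)+K\varepsilon\|c\|^2 .$$

Using $z=p-\rho c$, we also find

$$\rho\dot E_2=-\rho\,c^\top Tc-p^\top\Gamma c+z^\top e+\tfrac\tau2c^\top\big(\tfrac d{dt}G^{-1}\big)c .$$

For $\rho\ge1$, $\tau\ge\tau_0$ and small $\varepsilon$, this gives

$$\dot E_2\le-\tfrac{\kappa\tau}2\|c\|^2+K_2(\|w\|^2+\|p\|^2),$$

with $K_2$ independent of $\varepsilon$, $\rho$ and $\tau$. Set $W=E_1+\frac{\mu}{4K_2}E_2$ and decrease $\varepsilon$ once more. Then

$$\dot W\le-\tfrac1K\big(\|w\|^2+\|p\|^2+\tau\|c\|^2\big),\qquad W\le K\big(\|w\|^2+\|p\|^2+(\tau+\rho)\|c\|^2\big).$$

These imply $\dot W\le-\gamma W$.

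Finally, the map $x\mapsto(w,c)$ vanishes on $\mathcal S$. By (15), its derivative is injective on the normal spaces of $\mathcal S$. So $\|w\|+\|c\|$ is comparable to $\operatorname{dist}(x,\mathcal S)$ near $\mathcal S$. Since $\mathcal O=\{x\in\mathcal S,\ z=0\}$, the comparison between $W$ and the squared distance follows. ∎

### B.4 Conclusion of the Proof

We need a nonautonomous form of the classical cone argument behind the center-stable manifold theorem.

**Lemma 10.** *Let $\Phi$ be a $C^1$ map fixing $0$, and let $D\Phi(0)$ have an eigenvalue of modulus greater than one. There is a closed ball $\mathcal B$ around $0$ with the following property. If $\Phi_1,\Phi_2,\dots$ are all sufficiently close to $\Phi$ in $C^1(\mathcal B)$, then the points whose successive images all lie in $\mathcal B$ form a null set.*

*Proof.* Put $M=D\Phi(0)$. Split vectors as $(a,b)$ along the spectral subspaces of $M$ for moduli greater than one and at most one. For some $\theta>0$ there are norms with $\|Ma\|\ge(1+3\theta)\|a\|$ and $\|Mb\|\le(1+\theta)\|b\|$. Use their maximum, and arrange that each $\Phi_j-M$ is $\theta$-Lipschitz on $\mathcal B$.

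If the difference of two points satisfies $\|a\|\ge\|b\|$, the difference of their images satisfies $\|a'\|\ge(1+2\theta)\|a\|\ge\|b'\|$. Two points differing by $(a,0)\ne0$ therefore cannot both stay in $\mathcal B$. Fubini's theorem finishes the proof. ∎

**Part (a).** Suppose $\operatorname{dist}(x(t),\mathcal S)\to0$. Here constants may depend on $\rho$ and $\tau$. For large $t_0$, we have $p(t)=y(t_0)+O(1)$ on $[t_0,t_0+1]$. On this interval,

$$\tfrac d{dt}\,y(t_0)^\top c\le-\|y(t_0)\|^2/K+K\|y(t_0)\| .$$

Integrating and using $\|c\|\le\varepsilon_0$ shows that $y$ is bounded. The limit set of the trajectory is then compact and invariant, and $c=0$ on it. By $\dot c=-Gp$, also $p=0$ on it. So the trajectory approaches $\mathcal O$.

Near $\mathcal O$ the compact group acts freely. The quotient is therefore a manifold, and the projection onto it is a submersion. The flow descends to the quotient, where $\mathcal O$ becomes a fixed point. The linearization vanishes on the tangent space of $\mathcal O$, so the positive eigenvalue from Theorem 4(a) survives in the quotient.

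Apply Lemma 10 to the time-one map in a chart. The points that stay in a small neighborhood of $\mathcal O$ form a null set. Every trajectory approaching $\mathcal O$ lies in this set at some integer time. Flow maps are local diffeomorphisms, so the corresponding initial points form a null set.

**Part (b).** Choose $\varepsilon$ small enough for Lemmas 8 and 9, and then $\rho_0$ large enough for Lemmas 7–9. Pull back the null sets of Lemma 8 along integer times. By Lemma 7, almost every trajectory from $\Omega$ eventually stays in $\mathcal R_\varepsilon(\mathcal S)$. There $W=O(e^{-\gamma t})$. The speed is $O(\sqrt W)$, so the trajectory converges to a single point of $\mathcal O$ at the stated rate.

**Part (c).** In the time variable $\rho t$, solutions of (3) converge on bounded intervals, as $\rho\to\infty$, to the gradient flow of $\frac12\|c\|^2$ with $Y$ frozen. This function is a coercive polynomial. By Łojasiewicz's theorem, each trajectory of its gradient flow converges to a critical point.

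At a critical point $BXc=0$, so $X^\top BX$ is a projector. If it is not $I_r$, choose a unit vector $u$ with $Xu=0$, and a vector $v$ with $X^\top Bv=0$ and $v^\top Bv=1$. Along $X+svu^\top$ the function changes by $-s^2+s^4/2$. So every infeasible critical point has negative curvature. Cover these points by the interiors of countably many balls from Lemma 10. It follows that almost every trajectory of the gradient flow has $c\to0$.

Consequently, from almost every initial point, the solution of (3) enters $\Omega$ for all large $\rho$. For each $\rho\ge\rho_0$, the initial points that enter $\Omega$ and then fail to converge form a null set, by (b) pulled back along rational times. Dominated convergence proves (c). ∎

## C Proof of Theorem 6

Here constants may depend on all fixed parameters, but not on $k$ or $k_0$. We begin with the ODE approximation of stochastic algorithms [11], in a form that is uniform in the starting point.

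Write (8) as $Z_{k+1}=Z_k+\eta_k\Theta_k\phi(Z_k)$. Here $Z_k=(X^{(k)},Y^{(k)})$, and $\phi$ lists the monomials of degree at most three. The random matrices $\Theta_k$ are independent. Independence of $B^{(k)}$ and $\widetilde B^{(k)}$ shows that they have bounded second moments and that $\mathbb E\Theta_k\to\Theta$, where $\Theta\phi$ is the vector field of (3).

Since $\sum\eta_k^2<\infty$, both series

$$\sum\eta_k(\Theta_k-\mathbb E\Theta_k)\qquad\text{and}\qquad\sum\eta_k(\|\Theta_k\|-\mathbb E\|\Theta_k\|)$$

converge almost surely. Fix such a sample sequence. Consider blocks of iterations whose starting index tends to infinity and whose step sizes sum to $t+o(1)$. On these blocks:

- the partial sums of $\eta_k(\Theta_k-\Theta)$ are $o(1)$;
- each $\eta_k\|\Theta_k\|$ is $o(1)$, and their sum is bounded.

While the iterates stay in a fixed ball, their total variation is therefore bounded. Summation by parts shows that the partial sums of $\eta_k(\Theta_k-\Theta)\phi(Z_k)$ are $o(1)$, uniformly in the starting point. By Gronwall's inequality, the block maps converge to the time-$t$ map of (3), uniformly on compact subsets of its domain. The pair formed by an iterate and its Jacobian obeys a recursion of the same form, so the convergence holds in $C^1$.

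**Part (a).** Fix a sample sequence as above, and cut it into consecutive blocks with $t=1$. Every step of (8) commutes with the action of $O(r)$, so the block maps descend to the quotient near $\mathcal O$. Apply Theorem 4(a) and Lemma 10. At the start of any sufficiently late block, the points whose later iterates all stay in a small fixed neighborhood of $\mathcal O$ form a null set.

Each step of (8) is a polynomial map. Its derivative at $(0,\rho I_r)$ is

$$(u,v)\mapsto\big((I_d+2\eta_kA^{(k)})u,\ v\big),$$

which is invertible. The map is thus a local diffeomorphism outside a null set, and it pulls null sets back to null sets. Hence, for almost every sample sequence, the initial points that converge to $\mathcal O$ form a null set. Independence and Fubini's theorem prove (a).

**Part (b).** Take $W$ from Lemma 9. Choose $w_0>0$ so that $\mathcal U=\{W<w_0\}$ has closure in the interior of $\mathcal R_\varepsilon(\mathcal S)$. Modify $W$ outside $\mathcal U$ so that it is smooth everywhere, at least $w_0$ off $\mathcal U$, and constant outside a compact set. Its Hessian is then bounded. Writing $W_k=W(Z_k)$, Taylor's formula gives

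$$\mathbb E[W_{k+1}\mid Z_{k_0},\dots,Z_k]\le(1-\gamma\eta_k)W_k+K\eta_k^2\qquad\text{on }\{Z_k\in\mathcal U\}. \tag{16}$$

Assume $\nu<1$. By Theorem 5(b), there is a time $t$ at which the flow from the random initial point has $W<\nu w_0/4$ with probability at least $1-\nu/4$. Let $k_1$ be the first index with $\sum_{k_0\le k<k_1}\eta_k\ge t$. By the approximation above, for large $k_0$ the event $\mathcal E_1=\{W_{k_1}<\nu w_0/3\}$ has probability at least $1-\nu/3$.

On $\mathcal E_1$, stop the process $W_k+K\sum_{j\ge k}\eta_j^2$, $k\ge k_1$, at the first exit from $\mathcal U$. By (16), it is a nonnegative supermartingale. By the maximal inequality, the conditional probability of an exit is at most

$$\frac\nu3+\frac{Ka^2}{(k_0-1)w_0},$$

which is at most $2\nu/3$ for large $k_0$. Let $\mathcal E$ be the event that $\mathcal E_1$ occurs and there is no exit. Then $\mathbb P(\mathcal E)\ge1-\nu$.

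Let $u_k$ be the expectation of $W_k$ times the indicator that $\mathcal E_1$ occurs and there is no exit up to time $k$. Since $a\gamma\ge2$, (16) gives

$$u_{k+1}\le(1-2/k)u_k+Ka^2/k^2 .$$

By induction, $u_k=O(1/k)$. The stopped supermartingale converges almost surely, and Fatou's lemma shows that its limit is zero on $\mathcal E$. Finally, the squared error in the theorem is at most $KW_k$ on $\mathcal U$, because $XX^\top$ is constant on $\mathcal S$. ∎
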